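\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\begin{document}

\title{A Field-Size Threshold for the Hyperbolic Bound\\ in DNA-Based Data Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Two files of dimensions $s_1$ and $s_2$ are encoded together by a linear code over $\F_q$, and the encoded strands are read uniformly at random, with replacement and without errors. The hyperbolic bound conjecture asserts that the expected retrieval times satisfy $s_1/E_1+s_2/E_2\le1$ unless both files have dimension one. We settle this conjecture for every finite field. It is true for $q=2$ and $q=3$, for every code length and every full-rank generator matrix, systematic or not. It is false for every $q\ge4$, already for systematic codes with file dimensions one and two. The proof weighs the gain from recovering one file early against the reads that a small field forces every linear code to waste. The same method determines the closure of the achievable region of $(E_1,E_2)$ for all file dimensions when the length and the field of the linear code are unrestricted. This region is convex, and its boundary is approached by codes with three types of columns.
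\end{abstract}

\section{Introduction}

Synthetic DNA is a dense and durable archival medium, and working systems have been built around it~\cite{church,organick}; the surveys~\cite{milenkovic,sabary} describe the associated coding problems. A DNA archive is an unordered pool of short strands. Because the sequencer reads molecules from this pool at random~\cite{heckel}, the cost of access is governed by the number of reads needed before decoding becomes possible.

Bar-Lev et al.~\cite{cover} formulated this cost as a coded coupon collector problem. In its uniform noiseless version, which we adopt, columns of a generator matrix are drawn independently and uniformly until their span contains the requested information. When everything is requested, Gross et al.~\cite{gross} and Kong et al.~\cite{kong} showed that the simplex code is optimal over a given field. When one symbol is requested, the optimum is known for two information symbols~\cite{boruchovsky}, and bounds and constructions for more symbols appear in, e.g.,~\cite{gruica,boruchovsky,hofmeister,pi4}.

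Requests for files lie between these extremes. Worst-case and average versions were studied in~\cite{abraham,generalized}. Bar-Lev~\cite{coded} fixed two files, of dimensions $s_1$ and $s_2$, and asked which pairs $(E_1,E_2)$ of expected retrieval times are achievable. Long codes that protect each file by its own MDS code approach the curve $s_1/E_1+s_2/E_2=1$. The conjecture of~\cite{coded} is that every linear code obeys the \emph{hyperbolic bound}
\[
\frac{s_1}{E_1}+\frac{s_2}{E_2}\le1
\]
provided that $\max\{s_1,s_2\}\ge2$. An inequality of similar shape governs worst-case decoding in priority encoding transmission~\cite{pet}. The conjecture was verified in~\cite{coded} for several families, including codes without \emph{mixed columns}, that is, columns involving both files. Vlachos and Bar-Lev~\cite{vlachos} proved it for systematic codes with at most $(s_1+s_2-2)/2$ mixed columns. To our knowledge, it has remained open over every field.

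In this work, we show that the answer depends on the field: the conjecture holds over $\F_q$ if and only if $q\le3$ (Theorem~\ref{thm:main}). The positive part places no restriction on the length or on the number of mixed columns. The counterexamples have $(s_1,s_2)=(1,2)$, and the quaternary one has length $40$. We also determine the closure of the achievable region for all $s_1,s_2$ when the length and the field are unrestricted (Theorem~\ref{thm:region}).

Our argument builds on several earlier ideas. Projection onto one file is used in~\cite{coded,vlachos}. From~\cite{vlachos} we take the separation of draws into those that enlarge the span and those that do not, as well as the nonnegativity of the defect. The proofs in~\cite{gross,kong} exploit the tendency of the span to move to subspaces containing many columns. We need a version of that effect which survives conditioning on a file being unrecovered (Lemma~\ref{lem:balance}), and we combine it with a bound on the gain from early recovery (Lemma~\ref{lem:gain}).

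Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:gain} treats arbitrary fields and determines the achievable region. Section~\ref{sec:field} proves the threshold, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Problem Formulation}\label{sec:prelim}

\subsection{Notations}

Let $s_1,s_2\ge1$ and $k=s_1+s_2$. The files are the subspaces $F_1=\langle e_1,\ldots,e_{s_1}\rangle$ and $F_2=\langle e_{s_1+1},\ldots,e_k\rangle$ of $\F_q^k$. A generator matrix is any $G\in\F_q^{k\times n}$ of rank $k$, and its columns may repeat. Columns are drawn independently and uniformly, and $V_t$ is the span of the first $t$ draws. We put
\[
E_i=E_i(G):=\E\bigl[\min\{t:F_i\subseteq V_t\}\bigr].
\]
Some column lies outside $F_i$, so $E_i>s_i$. We write $x^+=\max\{x,0\}$ and $\varphi(x)=x/(1-x)$.

\begin{definition}
For a subspace $V$, let $\mu(V)$ be the fraction of columns lying in $V$. Let $\nu(V)$ be the probability that $V$ is \emph{visited}, meaning that $V_t=V$ for some $t$. Finally, let
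\[
A_i(V):=\dim\bigl((V+F_i)/V\bigr)
\]
be the number of dimensions of $F_i$ missing from $V$.
\end{definition}

A draw is \emph{wasted} if it lies in the current span. A visit to a proper subspace $V$ lasts $1+\varphi(\mu(V))$ draws on average, and all but the last are wasted. Since $F_1+F_2=\F_q^k$,
\begin{equation}\label{eq:defect}
A_1(V)+A_2(V)\ge\operatorname{codim}V.
\end{equation}
The difference between the two sides is the defect of~\cite{vlachos}.

\subsection{The Universal Hyperbolic Bound}

We state the conjecture of~\cite{coded} for one field $\F_q$ at a time.

\begin{conjecture}[Universal Hyperbolic Bound]\label{conj}
If $\max\{s_1,s_2\}\ge2$, then every generator matrix over $\F_q$ satisfies $s_1/E_1+s_2/E_2\le1$.
\end{conjecture}

We use this inequality in the equivalent form
\begin{equation}\label{eq:product}
(E_1-s_1)(E_2-s_2)\ge s_1s_2.
\end{equation}

\section{Wasted Draws and Early Recovery}\label{sec:gain}

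In this section the field is arbitrary. We fix weights $c_1,c_2>0$ and bound $c_1E_1+c_2E_2$ from below.

\subsection{An Exact Decomposition}

Let $W$ be the expected number of draws wasted while neither file is recovered. Define the \emph{gain} of $F_i$ by
\[
J_i:=\sum_{F_i\subseteq V\ne\F_q^k}\nu(V)\bigl(c_i-c_{3-i}\,\varphi(\mu(V))\bigr).
\]

\begin{lemma}\label{lem:decomp}
$c_1E_1+c_2E_2=(c_1+c_2)(k+W)-J_1-J_2$.
\end{lemma}

\begin{IEEEproof}
Write $\varphi=\varphi(\mu(V))$. A subspace $V$ containing neither file contributes $\nu(V)(c_1+c_2)(1+\varphi)$ to the left side. A proper subspace containing $F_i$ contributes $\nu(V)$ times
\[
c_{3-i}(1+\varphi)=(c_1+c_2)-(c_i-c_{3-i}\varphi).
\]
Exactly $k$ proper subspaces are visited, so $\sum\nu(V)=k$.
\end{IEEEproof}

\subsection{Conditioning on the Projected Flag}

The successive values of $V_t+F_1$ form a random \emph{flag}
\[
F_1=U_0\subset U_1\subset\cdots\subset U_{s_2}=\F_q^k.
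\]
For $0\le j<s_2$, put $p_j=\mu(U_j)$, $\beta_j=1-p_j$, and $o_j=\varphi(p_j)$. The sequence $(o_j)$ is nondecreasing.

Given the flag, the draws split into independent \emph{stages}. Stage $j$ consists of a geometric number of \emph{inner draws}, with mean $o_j$, followed by one \emph{exit draw}. Inner draws are uniform among the columns in $U_j$, and the exit draw is uniform among those in $U_{j+1}\setminus U_j$. An exit draw leaves $A_1$ unchanged. Let $P_j$ be the probability, given the flag, that $F_1$ is recovered by the end of stage $j$. Then
\begin{equation}\label{eq:Jflag}
J_1=\E\sum_{j<s_2}P_j\,(c_1-c_2o_j).
\end{equation}

Let $Z_0,\ldots,Z_{s_2-1}$ be independent exponential variables of mean one, and let $\Gamma_2$ be their sum. Let $\Gamma_1$ be an independent sum of $s_1$ such variables. For a fixed flag, set $\Lambda_j=\sum_{i\le j}o_iZ_i$. A geometric variable of mean $o_i$ is a Poisson variable with random mean $o_iZ_i$. Hence stages $0,\ldots,j$ contain at least $s_1$ inner draws with probability $\Pr[\Gamma_1\le\Lambda_j]$, and
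\begin{equation}\label{eq:Pbasic}
P_j\le\Pr[\Gamma_1\le\Lambda_j].
\end{equation}

\begin{lemma}\label{lem:gain}
Let $\Gamma>0$ be an integrable random variable, independent of $(Z_j)$, such that $P_j\le\Pr[\Gamma\le\Lambda_j]$ for every flag and every $j$. Then
\begin{align*}
J_1&\le\max_{0\le x\le c_1/c_2}(c_1-c_2x)\,\E(\Gamma_2-\Gamma/x)^+\\
&\le\E\Bigl[\bigl((\sqrt{c_1\Gamma_2}-\sqrt{c_2\Gamma})^+\bigr)^2\Bigr],
\end{align*}
where the value at $x=0$ is zero.
\end{lemma}

\begin{IEEEproof}
Fix the flag. In~\eqref{eq:Jflag}, discard the negative terms and apply the hypothesis. After replacing each $o_j$ by $\min\{o_j,c_1/c_2\}$, the resulting upper bound reads
\[
S=\sum_j\Pr[\Gamma\le\Lambda_j]\,(c_1-c_2o_j).
\]
Let $\Lambda$ be the continuous function on $[0,\Gamma_2]$ with $\Lambda(0)=0$ and slopes $o_0,o_1,\ldots$ on consecutive intervals of lengths $Z_0,Z_1,\ldots$. Since $\E(Z_j-a)^+=\Pr[Z_j\ge a]$ for $a\ge0$, the part of interval $j$ on which $\Lambda\ge\Gamma$ has expected length $\Pr[\Gamma\le\Lambda_j]$. Therefore,
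\[
S=\E\bigl[c_1\,|\{t:\Lambda(t)\ge\Gamma\}|-c_2(\Lambda(\Gamma_2)-\Gamma)^+\bigr].
\]
Put $\bar o=\Lambda(\Gamma_2)/\Gamma_2$. Convexity gives $\Lambda(t)\le\bar ot$, so
\[
S\le\E\bigl[(c_1-c_2\bar o)(\Gamma_2-\Gamma/\bar o)^+\bigr].
\]
The proportions $Z_j/\Gamma_2$ are jointly independent of $\Gamma_2$. Thus $\bar o\in[0,c_1/c_2]$ is independent of $(\Gamma,\Gamma_2)$, which proves the first inequality.

For the second, the AM--GM inequality gives
\[
(c_1-c_2x)(\Gamma_2-\Gamma/x)\le(\sqrt{c_1\Gamma_2}-\sqrt{c_2\Gamma})^2,
\]
and both factors on the left are positive only if $c_1\Gamma_2>c_2\Gamma$.
\end{IEEEproof}

We will use the classical estimate
\begin{equation}\label{eq:sqrt}
\E\sqrt{\Gamma_i}\ge\sqrt{s_i}\,e^{-1/(8s_i)}.
\end{equation}
Indeed, the ratio $g(s_i)=\E\sqrt{\Gamma_i}/\sqrt{s_i}$ tends to one, and
\[
\frac{g(s+1)}{g(s)}=\sqrt{1+\frac1{4s(s+1)}}\le e^{\frac1{8s}-\frac1{8(s+1)}},
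\]
so~\eqref{eq:sqrt} follows by telescoping.

\begin{corollary}\label{cor:universal}
Over every finite field,
\begin{equation}\label{eq:universal}
\sum_{i=1}^2c_i(E_i-s_i)\ge2\sqrt{c_1c_2(s_1-\tfrac14)(s_2-\tfrac14)}.
\end{equation}
Consequently, $(E_1-s_1)(E_2-s_2)\ge(s_1-\frac14)(s_2-\frac14)$.
\end{corollary}

\begin{IEEEproof}
Applying~\eqref{eq:Pbasic} and Lemma~\ref{lem:gain} to each file gives $J_1+J_2\le\E(\sqrt{c_1\Gamma_2}-\sqrt{c_2\Gamma_1})^2$. Expand the square and use Lemma~\ref{lem:decomp}, $W\ge0$, and~\eqref{eq:sqrt}. For the last claim, take $c_i=E_{3-i}-s_{3-i}$.
\end{IEEEproof}

\subsection{The Achievable Region}

Let $\mathcal R$ be the closure of the set of pairs $(t_1,t_2)$ for which some generator matrix, of any length and over any finite field, has $E_1\le t_1$ and $E_2\le t_2$. Define
\begin{align*}
D_i(x)&:=\E(\Gamma_{3-i}-\Gamma_i/x)^+,\\
\hat E_i(x_1,x_2)&:=k-D_i(x_i)+x_{3-i}D_{3-i}(x_{3-i}).
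\end{align*}

\begin{theorem}\label{thm:region}
Let $s_1,s_2\ge1$. For each $\lambda>0$, the functions $(\lambda-x)D_1(x)$ and $(\lambda^{-1}-x)D_2(x)$ have unique maximizers $x_1,x_2>0$. Write $\hat E_i(\lambda)=\hat E_i(x_1,x_2)$. Then $\mathcal R$ is convex, and
\[
\mathcal R=\bigcup_{\lambda>0}\,[\hat E_1(\lambda),\infty)\times[\hat E_2(\lambda),\infty).
\]
\end{theorem}

\begin{IEEEproof}
The function $(e^u-e^{v-y})^+$ is log-concave in $(u,v,y)$, and $\log\Gamma_1$ and $\log\Gamma_2$ have log-concave densities. Marginals of log-concave functions are log-concave~\cite{prekopa}, so $D_1(e^y)$ is log-concave. As $\lambda-e^y$ is strictly log-concave for $y<\log\lambda$, the maximizer $x_1\in(0,\lambda)$ is unique, and hence continuous in $\lambda$. The same holds for $x_2\in(0,1/\lambda)$. In particular, $x_1x_2<1$.

For achievability, take any positive rationals with $x_1x_2<1$. Spread a fraction $x_i/(1+x_i)$ of the columns evenly over $F_i$ (type $i$), and the remaining positive fraction evenly over $\F_q^k$ (type $0$). Given $n_0,n_1,n_2$ draws of the three types, with probability tending to one as $q\to\infty$ their span has dimension
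\[
\min\bigl\{k,\;n_0+\min\{n_1,s_1\}+\min\{n_2,s_2\}\bigr\},
\]
and it contains $F_i$ exactly when $n_i\ge s_i$ or this dimension is $k$. The type-$0$ draws give exponential tail bounds uniform in $q$, so the expectations converge too.

In the limiting process, nothing is wasted before the first recovery. If $R_i$ draws of other types precede the $s_i$-th draw of type $i$, then $F_i$ is recovered at codimension $(s_{3-i}-R_i)^+$. The mean of this codimension is $D_i(x_i)$, by the interval computation in Lemma~\ref{lem:gain} with constant slope $x_i$. Each remaining dimension takes $1+x_i$ draws on average. Hence $E_i\to\hat E_i(x_1,x_2)$. By continuity, these pairs lie in $\mathcal R$ for all $x_1,x_2>0$ with $x_1x_2\le1$.

Conversely, Lemmas~\ref{lem:decomp} and~\ref{lem:gain} with $(c_1,c_2)=(\lambda,1)$ show that $\mathcal R$ lies in the convex set $\mathcal H$ defined by
\[
\lambda t_1+t_2\ge\lambda\hat E_1(\lambda)+\hat E_2(\lambda)\quad\text{for all }\lambda>0.
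\]
Since the pairs $\hat E(\lambda)$ satisfy~\eqref{eq:universal}, so does every point of $\mathcal H$. Thus $t_i>s_i$ and $(t_1-s_1)(t_2-s_2)\ge9/16$ on $\mathcal H$. The choice $x_2=1/x_1$ gives the point $(s_1+s_1/x_1,\,s_2+s_2x_1)\in\mathcal R$. Optimizing over $x_1$ yields
\[
\lambda(\hat E_1(\lambda)-s_1)+(\hat E_2(\lambda)-s_2)\le2\sqrt{\lambda s_1s_2}.
\]
It follows that $\hat E_1(\lambda)\to s_1$ as $\lambda\to\infty$. As $\lambda\to0$, we get $\hat E_2(\lambda)\to s_2$ and therefore $\hat E_1(\lambda)\to\infty$. Every point of $\mathcal H$ thus has $t_1=\hat E_1(\lambda)$ for some $\lambda$, and then $t_2\ge\hat E_2(\lambda)$. So $\mathcal H$ is contained in the stated union, which is contained in $\mathcal R$.
\end{IEEEproof}

For $s_1=s_2=1$ and $\lambda=1$, we have $D_i(x)=x/(1+x)$ and $\hat E_i=2\sqrt2-1$, the two-symbol optimum of~\cite{boruchovsky}.

\section{Bounds in Terms of the Field Size}\label{sec:field}

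Corollary~\ref{cor:universal} misses~\eqref{eq:product} by a quarter of a dimension per file. We now show that binary and ternary codes waste enough draws to make up this difference when $\max\{s_1,s_2\}\ge2$. Until Section~\ref{sec:counter} we assume $q\le3$, so that a projective line has at most four points. We put $\delta=3/11$.

\subsection{A Balance Inequality}

Let $\mathcal E_j$ be the event that some $V$ with $V+F_1=U_j$ and $A_1(V)=1$ is visited. On this event, let $w_j=\mu(V)$. At such a $V$, a draw is wasted with probability $w_j$ and completes $F_1$ with probability $p_j-w_j$.

\begin{lemma}\label{lem:balance}
Let $q\le3$ and $s_1\ge2$. Given any flag, for every $j<s_2$,
\[
\E\Bigl[\one_{\mathcal E_j}\frac{w_j-p_j/4}{1-w_j}\Bigr]\ge0.
\]
\end{lemma}

\begin{IEEEproof}
On $\mathcal E_j$ the span contains a column, so $w_j>0$. We prove by induction on $j$ that
\begin{equation}\label{eq:balance}
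\E\bigl[\one_{\mathcal E_j}\,g(w_j)(4-p_j/w_j)\bigr]\ge0
\end{equation}
for every nonnegative nondecreasing $g$ on $[0,1)$. The lemma is the case $g=\varphi$. Since $g(w)-g(p_j/4)$ and $4-p_j/w$ never have opposite signs, it suffices at each step to treat $g=1$. The event $\mathcal E_j$ occurs in two disjoint ways.

First, an inner draw of stage $j$ may enlarge a span $V$ with $A_1(V)=2$. Put $w=\mu(V)$ and $h=p_j-w$. The at most four possible new spans add masses $m_i$ with sum $h$, and are chosen with probabilities $m_i/h$. By concavity of $m/(w+m)$, the conditional mean of $p_j/w_j$ is
\[
\frac{p_j}{h}\sum_{m_i>0}\frac{m_i}{w+m_i}\le\frac{p_j}{w+h/4}\le4.
\]

Second, $\mathcal E_{j-1}$ may occur and stage $j-1$ may end before $F_1$ is recovered. Given $w_{j-1}$, the latter has probability $\beta_{j-1}/(1-w_{j-1})$. The exit draw leads to one of at most three spans, because one point of the line $U_j/V$ is $U_{j-1}/V$. Their added masses sum to $M=p_j-p_{j-1}$, so the chosen mass $m$ satisfies $\E[M/m]\le3$. By Cauchy--Schwarz,
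\[
\frac{p_j^2}{w_j}=\frac{(p_{j-1}+M)^2}{w_{j-1}+m}\le\frac{p_{j-1}^2}{w_{j-1}}+\frac{M^2}{m}.
\]
The conditional mean of $p_j(4-p_j/w_j)$ is therefore at least $p_{j-1}(4-p_{j-1}/w_{j-1})$. The total contribution of this case is nonnegative by~\eqref{eq:balance} for $j-1$ with $g(w)=\beta_{j-1}/(1-w)$.
\end{IEEEproof}

\subsection{The Last Three Dimensions}\label{sec:plane}

The waste supplied by Lemma~\ref{lem:balance} could be counted for both files when $A_1=A_2=1$. By~\eqref{eq:defect}, this happens only in codimension at most two. We therefore treat the end of the process directly.

Let $V$ have codimension three and contain neither file, and put $w=\mu(V)$. View $\F_q^k/V$ as a projective plane. The \emph{mass} $m_P$ of a point $P$ is the fraction of columns whose image spans $P$. The masses sum to $1-w$.

Suppose that $A_1(V)=1$. The image of $F_1$ is a point $P_*$, and the image of $F_2$ contains a line $L$ that avoids $P_*$. Index the lines through $P_*$ by $i=1,\ldots,4$, adding an empty one if $q=2$. On line $i$, let $u_i$ be the mass of the point of $L$. Let $v_i$ be the total mass of the at most two points different from this point and from $P_*$. Set
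\begin{gather*}
M_i=u_i+v_i,\qquad b=\sum_iM_i,\qquad \ell=\sum_iu_i,\\
b_i=b-M_i,\qquad h_i=\ell-u_i,\qquad\gamma_i=b_i-h_i.
\end{gather*}
Note that $b=1-\mu(V+F_1)$. Call a line \emph{free} if it avoids $P_*$ and differs from $L$. A point $P\ne P_*$ of line $i$ lies on at most three free lines. Their other points have total mass $\gamma_P$, where $\gamma_P=\gamma_i$ if $P\in L$ and $\gamma_P=b_i$ otherwise.

\begin{lemma}\label{lem:plane}
Let $q\le3$, and let $V$ have codimension three and contain neither file. Let $\omega(V)$ be the expected number of draws wasted from the arrival at $V$ until the first recovery.
\begin{enumerate}
\item If $A_1(V)=1$ and $p=\mu(V+F_1)$, then
\[
\omega(V)-\delta\ge\Bigl(1+\delta+\frac94(1-p)\Bigr)\frac{w-p/4}{1-w}.
\]
\item If $A_1(V),A_2(V)\ge2$, then $\omega(V)\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider a span of codimension two that contains neither file and has $\mu$-value $y$. Take at most three hyperplanes through it that contain neither file, and suppose that they add total mass $\gamma$. By convexity of $m\varphi(y+m)$, the expected waste in this span and these hyperplanes is at least
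\begin{align}
\frac{y+\gamma\varphi(y+\gamma/3)}{1-y}
&\ge\varphi\Bigl(y+\frac\gamma2\Bigr)-\frac\gamma2\notag\\
&\ge\frac94y+\frac58\gamma-\frac14.\label{eq:linear}
\end{align}
The second step uses the tangent of $\varphi$ at $1/3$. The first is equivalent, for $\gamma>0$, to $2\varphi(y+\gamma/3)\ge\varphi(y+\gamma/2)+y$. This holds even with $\varphi(y)$ in place of the last $y$: with $t=\gamma/(1-y)\le1$, it then reads $2t/(3-t)\ge t/(2-t)$.

For part 1, apply~\eqref{eq:linear} at each point $P\ne P_*$ to obtain
\[
(1-w)\omega(V)\ge w+\tfrac94bw-\tfrac14b+Q,
\]
where $Q=\sum_Pm_P(\frac94m_P+\frac58\gamma_P)$. We have
\begin{align*}
\sum_Pm_P^2&\ge\sum_i(u_i^2+v_i^2/2),\\
\sum_Pm_P\gamma_P&=b^2-\ell^2-\sum_i(2u_iv_i+v_i^2).
\end{align*}
The form $\frac94u^2-\frac54uv+\frac12v^2$ is convex, so averaging over the four lines gives
\begin{align*}
Q&\ge\tfrac58(b^2-\ell^2)+\sum_i\bigl(\tfrac94u_i^2-\tfrac54u_iv_i+\tfrac12v_i^2\bigr)\\
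&\ge\tfrac38\ell^2-\tfrac9{16}\ell b+\tfrac34b^2\ge\tfrac{69}{128}b^2.
\end{align*}
Since $p=1-b$, it follows that $(1-w)(\omega(V)-\delta)$ is at least
\[
\Bigl(1+\delta+\frac94b\Bigr)\Bigl(w-\frac p4\Bigr)+\frac1{22}-\frac b{176}-\frac{3b^2}{128}.
\]
The last three terms have positive sum for $0\le b\le1$.

For part 2, ignoring the draws in $V$ only reduces the waste, so we may assume $w=0$. Choose distinct lines $L_1,L_2$ in the images of $F_1,F_2$. Let $m$ be the mass of their common point. Let $\ell_i$ be the mass of the at most three other points of $L_i$, and let $g$ be the remaining mass. If the next point is off both lines, then no line through it recovers a file, and the expected waste at the next line is at least $\varphi(1/4)=1/3$. Using~\eqref{eq:linear} at all other points,
\begin{align*}
\omega(V)\ge{}&\frac g3+m\Bigl(\frac94m+\frac58g-\frac14\Bigr)\\
&+\sum_{i=1}^2\ell_i\Bigl(\frac34\ell_i+\frac58(\ell_{3-i}+g)-\frac14\Bigr).
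\end{align*}
The terms quadratic in $m,\ell_1,\ell_2$ sum to at least $\frac94m^2+\frac{11}{16}(\ell_1+\ell_2)^2\ge\frac{99}{188}(1-g)^2$. Hence
\[
\omega(V)\ge\tfrac{13}{47}(1-g)^2+\tfrac{17}{24}g(1-g)+\tfrac13g^2\ge\tfrac{13}{47},
\]
which exceeds $\delta$.
\end{IEEEproof}

\subsection{Two Files of Dimension at Least Two}

\begin{lemma}\label{lem:waste}
If $q\le3$ and $s_1,s_2\ge2$, then $W\ge\delta$.
\end{lemma}

\begin{IEEEproof}
Since $k\ge4$, exactly one of two things happens. Either the process visits a subspace of codimension three containing neither file, or the first recovery occurs on leaving a subspace $V$ of codimension at least four. In the latter case $A_i(V)=1$ for exactly one $i$, by~\eqref{eq:defect}. With $w=\mu(V)$ and $p=\mu(V+F_i)$, a visit to such a $V$ wastes $w/(1-w)$ draws on average and ends in a recovery with probability $(p-w)/(1-w)$. Therefore,
\[
W-\delta\ge\sum\nu(V)(\omega(V)-\delta)+\sum\nu(V)\frac{w-\delta(p-w)}{1-w},
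\]
where the sums run over these two kinds of subspaces.

Since $\delta\le1/3$, we have $w-\delta(p-w)\ge\frac43(w-p/4)$. By Lemma~\ref{lem:plane}, the terms with $A_1,A_2\ge2$ are nonnegative. Group the other terms by the unique $i$ with $A_i(V)=1$ and by the proper subspace $U=V+F_i$. Each group is at least a positive constant times
\[
\sum_{V:\,V+F_i=U,\ A_i(V)=1}\nu(V)\,\frac{\mu(V)-\mu(U)/4}{1-\mu(V)}.
\]
This is nonnegative by Lemma~\ref{lem:balance} for $F_i$, averaged over the flags through $U$.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
If $q\le3$ and $s_1,s_2\ge2$, then every generator matrix satisfies~\eqref{eq:product}.
\end{theorem}

\begin{IEEEproof}
Take $c_i=E_{3-i}-s_{3-i}$, and label the files so that $c_2s_1\le c_1s_2$. Write $\Gamma_1=\Gamma'+Z$, where $Z$ is its last exponential summand, and put $\Gamma=\Gamma'+(1+\delta)Z$.

We claim that $\Gamma$ satisfies the hypothesis of Lemma~\ref{lem:gain}. Fix the flag, and let $Q_j$ be the probability that $A_1=1$ at the end of stage $j$. With $P_{-1}=0$,
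\[
P_j-P_{j-1}=\E\Bigl[\one_{\mathcal E_j}\frac{p_j-w_j}{1-w_j}\Bigr],\quad
Q_j=\E\Bigl[\frac{\one_{\mathcal E_j}\beta_j}{1-w_j}\Bigr].
\]
Lemma~\ref{lem:balance} gives $P_j-P_{j-1}\le\frac34o_jQ_j\le\kappa_jQ_j$, where $\kappa_j=o_j/(1+\delta)$. Reaching $A_1\le1$ takes at least $s_1-1$ inner draws, so $P_j+Q_j\le\Pr[\Gamma'\le\Lambda_j]$. Thus
\[
(1+\kappa_j)P_j\le P_{j-1}+\kappa_j\Pr[\Gamma'\le\Lambda_j].
\]
The numbers $\Pr[\Gamma\le\Lambda_j]$, with $\Lambda_{-1}=0$, satisfy this recursion with equality. Indeed, given $\Gamma>\Lambda_{j-1}$ and $\Gamma'\le\Lambda_j$, the amounts by which $\Gamma$ and $\Lambda_j$ exceed $\max\{\Gamma',\Lambda_{j-1}\}$ are independent exponentials of means $1+\delta$ and $o_j$. Hence
\[
\Pr[\Lambda_{j-1}<\Gamma\le\Lambda_j]=\kappa_j\Pr[\Gamma'\le\Lambda_j<\Gamma].
\]
The claim follows by induction.

Next, $\Gamma=\Gamma_1(1+\delta B)$, where $B=Z/\Gamma_1$ is independent of $\Gamma_1$. Its moments are $\E B=1/s_1$ and $\E B^2=2/(s_1(s_1+1))\le2/(3s_1)$. From $\sqrt{1+x}\ge1+x/2-x^2/8$ we get
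\[
\E\sqrt{1+\delta B}\ge1+\frac{63}{484\,s_1}\ge e^{1/(8s_1)}.
\]
The last step holds because $s(e^{1/(8s)}-1)\le2(e^{1/16}-1)<0.13$ for $s\ge2$. By~\eqref{eq:sqrt}, $\E\sqrt\Gamma\ge\sqrt{s_1}$.

Apply Lemma~\ref{lem:gain} to $F_1$ with $\Gamma$, and to $F_2$ with~\eqref{eq:Pbasic}. Since $\Gamma\ge\Gamma_1$, this gives $J_1+J_2\le\E(\sqrt{c_1\Gamma_2}-\sqrt{c_2\Gamma})^2$. Lemmas~\ref{lem:decomp} and~\ref{lem:waste}, together with $\E\Gamma=s_1+\delta$, now yield
\begin{align*}
2c_1c_2&=c_1(E_1-s_1)+c_2(E_2-s_2)\\
&\ge c_1\delta+2\sqrt{c_1c_2s_1s_2}\Bigl(1-\frac1{8s_2}\Bigr)\\
&\ge c_1(\delta-\tfrac14)+2\sqrt{c_1c_2s_1s_2}.
\end{align*}
The last step uses $c_2s_1\le c_1s_2$. Since $\delta>1/4$, we conclude that $c_1c_2>s_1s_2$.
\end{IEEEproof}

\subsection{A File of Dimension One}

Now let $s_1=1$ and $s_2=s\ge2$. A single draw can recover $F_1$, so the waste after the first recovery must also be counted.

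Let $T_j$ be the expected time spent in $j$-dimensional subspaces not containing $F_1$. Let $O$ be the expected time spent in hyperplanes containing neither file. Put $r=\mu(F_2)$ and $\rho=\nu(F_2)$. Visiting $F_2$ requires the first $s$ draws to lie in $F_2$, so $\rho\le r^s$. When the flag is completed, the span is $\F_q^k$, or $F_2$, or a hyperplane containing neither file. Hence, over any field,
\begin{equation}\label{eq:one}
\begin{aligned}
E_1&=\sum_{j<s}T_j+(O+\rho)+\rho\varphi(r),\\
E_2&=\sum_{j<s}\E[1/\beta_j]+O.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:occupancy}
Let $q\le3$, $s_1=1$, and $s_2=s\ge2$. Put $\psi(x)=x+x^2/3$ and $\Pi=\beta_0\cdots\beta_{s-2}$. Then
\begin{gather*}
O+\rho\ge\E[\Pi\,\psi(\beta_{s-1})],\\
T_{s-1}+O+\rho\ge\E\Bigl[\Pi\Bigl(1+\frac{\psi(\beta_{s-2})+2\psi(\beta_{s-1})}3\Bigr)\Bigr].
\end{gather*}
\end{lemma}

\begin{IEEEproof}
Start from a span $V$ of codimension three with $A_1(V)=1$, and use the notation of Section~\ref{sec:plane}. Let $\Theta$ and $\Theta'$ be the values of $O+\rho$ and $T_{s-1}$ for this start. The line $L$ either corresponds to $F_2$ or recovers neither file. In both cases, a visit to $L$ contributes at least one to $\Theta$. A visit to a free line of mass $m$ contributes at least $1+m$. From a point $P$, a line that adds mass $g$ is entered with probability at least $g(1+m_P)$. Writing $i$ for the index of the line $PP_*$, Cauchy--Schwarz over the free lines through $P$ gives
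\begin{align*}
\Theta&\ge\sum_{P\ne P_*}m_P\bigl(b_i+m_Pb_i+m_P\gamma_P+\gamma_P^2/3\bigr)\\
&\ge\sum_iM_i\psi(b_i)+\sum_iv_i^2b_i+N,
\end{align*}
where $N=\sum_iu_i\bigl(u_ib_i+u_i\gamma_i+(\gamma_i^2-b_i^2)/3\bigr)$. Substitute $b_i=h_i+\gamma_i$ and $\gamma_i=\sum_{j\ne i}v_j$. Comparing the terms of each degree in the $v_j$ verifies the identity
\begin{align*}
N+\frac14\sum_jv_j^2h_j={}&\sum_i\sum_{j\ne i}u_i\Bigl(u_j-\frac{h_i}3-\frac{v_j}2\Bigr)^2\\
&+\sum_jv_j\Bigl(3\sum_{i\ne j}u_i^2-h_j^2\Bigr).
\end{align*}
The right side is nonnegative and $h_j\le b_j$. Thus
\begin{equation}\label{eq:Theta}
\Theta\ge\sum_iM_i\psi(b_i)+\frac34\sum_iv_i^2b_i.
\end{equation}
Moreover,
\[
\Theta'\ge\sum_{P\ne P_*}\varphi(m_P)\ge b+\sum_i\Bigl(u_i^2+\frac{v_i^2}2+\frac{M_i^3}9\Bigr).
\]
Combine $u_i^2+\frac12v_i^2\ge\frac13M_i^2$ and $u_i^2+\frac54v_i^2\ge\frac59M_i^2$ with weights $1-b_i$ and $b_i$. This gives $u_i^2+\frac12v_i^2+\frac34b_iv_i^2\ge M_i^2(\frac13+\frac29b_i)$. Using $M_i=b-b_i$, we obtain
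\begin{equation}\label{eq:Theta2}
\Theta+\Theta'\ge\sum_iM_i\Bigl(1+\frac{\psi(b)+2\psi(b_i)}3\Bigr).
\end{equation}

Given the flag, the first $s-2$ draws are all exit draws with probability $\beta_0\cdots\beta_{s-3}$, an empty product being one. Their span is then a subspace $V$ as above, with $b=\beta_{s-2}$. Given $U_0,\ldots,U_{s-2}$, the subspace $U_{s-1}$ corresponds to line $i$ with probability $M_i/b$, and then $\beta_{s-1}=b_i$. Averaging~\eqref{eq:Theta} and~\eqref{eq:Theta2} proves the lemma.
\end{IEEEproof}

We next replace the random flag by a single parameter.

\begin{lemma}\label{lem:theta}
Under the assumptions of Lemma~\ref{lem:occupancy}, there is $\theta\in(0,1]$ such that
\begin{align*}
E_1-1&\ge\sum_{j=1}^{s-1}\theta^j+\Bigl(\frac56+\frac{17\theta}{72}\Bigr)\theta^s+\rho\varphi(r),\\
E_2&\ge\frac{s+1/3}\theta+\Bigl(\frac34+\frac{3\theta}{16}\Bigr)\theta^s-\rho.
\end{align*}
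\end{lemma}

\begin{IEEEproof}
Put $y_j=\E[1/\beta_j]$ for $j\le s-2$, and $y=\frac34\E[1/\beta_{s-1}]$. Given $U_{s-2}$, the mean of $1/\beta_{s-1}$ is $\sum_iM_i/(b(b-M_i))\ge4/(3b)$, by convexity. Hence $1\le y_0\le\cdots\le y_{s-2}\le y$.

Let $1/\theta$ be the mean of these numbers with weights $1,\ldots,1,4/3$. Then $\sum_j\E[1/\beta_j]=(s+1/3)/\theta$ and $y\ge1/\theta$. Monotonicity and AM--GM give, for $j\le s-1$,
\[
y_0\cdots y_{j-1}\le\theta^{-j},\qquad y_0\cdots y_{s-2}\,y^{4/3}\le\theta^{-s-1/3}.
\]
Every monomial in the $\beta_j$ is a jointly convex function of their reciprocals. By Jensen's inequality, $\E[\beta_0\cdots\beta_{j-1}]\ge\theta^j$ for $j\le s-1$. The left side is the probability that the first $j$ draws are exit draws, so it is at most $T_j$.

Since $\psi(x)/x^{4/3}$ decreases on $(0,1]$, for $0<t\le1$ we have
\[
\frac{\psi(t/y)}{y_0\cdots y_{s-2}}\ge\frac{\psi(t\theta)(\theta y)^{-4/3}}{y_0\cdots y_{s-2}}\ge\theta^{s-1}\psi(t\theta).
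\]
Jensen's inequality, with $t=1$ and $t=3/4$, therefore gives
\begin{align*}
\E[\Pi\,\psi(\beta_{s-2})]&\ge\theta^{s-1}\psi(\theta),\\
\E[\Pi\,\psi(\beta_{s-1})]&\ge\theta^{s-1}\psi(3\theta/4).
\end{align*}
Substitute these bounds into Lemma~\ref{lem:occupancy} and~\eqref{eq:one}.
\end{IEEEproof}

\begin{theorem}\label{thm:one}
If $q\le3$, $s_1=1$, and $s_2=s\ge2$, then every generator matrix satisfies~\eqref{eq:product}.
\end{theorem}

\begin{IEEEproof}
With $\theta$ from Lemma~\ref{lem:theta}, define
\begin{gather*}
\varepsilon=\frac{(12-17\theta)^+}{72},\qquad
m=\frac{\theta+\cdots+\theta^s-\varepsilon\theta^s}s,\\
C=1+\varepsilon\,\frac{1-\theta}\theta,\qquad z=\theta^{(s+1)/2},\qquad x=\sqrt\rho.
\end{gather*}
Then $\varepsilon\le1/6$ and $s(1-\theta)/\theta=(1-C\theta^s)/m$. Also, $z\sqrt{1-\varepsilon}\le m\le1$, where the lower bound is AM--GM.

We first eliminate $\rho$. If $\rho>0$, then $\rho\le r^s$ and Bernoulli's inequality give $1/r-1\le x^{-2/s}-1\le\frac2s(1/x-1)$. In all cases, therefore,
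\[
\frac{E_1-1}s\ge m+\frac{x^3}{2(1-x)}.
\]
With $K=2m^2(1-x)+mx^3$, this says that $s/(E_1-1)\le1/m-x^3/K$. Maximizing over $m>0$ shows that
\[
m^2\bigl(x^2-\tfrac3{16}m^2\bigr)\le\tfrac43x^4,\qquad
m\bigl(x^2-\tfrac3{16}m^2\bigr)\le\tfrac89x^3.
\]
Hence $K(x^2-\frac3{16}m^2)\le\frac89x^3(1-(1-x)^3)\le x^3$, and so
\[
\frac s{E_1-1}\le\frac1m+\frac3{16}m^2-\rho.
\]
We must show that the right side is at most $E_2-s$. By Lemma~\ref{lem:theta}, after multiplication by $\theta$, it suffices to prove
\[
f(m):=\frac{Cz^2}m+\frac{3\theta}{16}(m^2-z^2)-\frac34z^2\le\frac13.
\]
Since $f$ is convex, we check the endpoints of $[z\sqrt{1-\varepsilon},1]$. At the upper one,
\[
f(1)=\frac{z^2}4+\frac{3\theta}{16}(1-z^2)+\varepsilon(1-\theta)\theta^s\le\frac14+\frac1{24}.
\]
At the lower one, with $\Delta=C/\sqrt{1-\varepsilon}-1$,
\[
f(z\sqrt{1-\varepsilon})\le\frac13-\frac34\Bigl(\frac23-z\Bigr)^2+z\Delta.
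\]
If $\varepsilon=0$, then $\Delta=0$ and we are done. Otherwise $\theta<12/17$, so $z\le\theta^{3/2}\le\frac{17}{20}\theta=\frac35-\frac{18}5\varepsilon$. It follows that
\[
\frac34\Bigl(\frac23-z\Bigr)^2\ge\frac34\Bigl(\frac1{15}+\frac{18}5\varepsilon\Bigr)^2\ge0.72\,\varepsilon.
\]
On the other hand, $(1-\varepsilon)^{-1/2}\le1+0.6\,\varepsilon\le1.1$ for $\varepsilon\le1/6$. Thus
\begin{align*}
z\Delta&\le\varepsilon\theta^{3/2}\bigl(0.6+1.1(1-\theta)/\theta\bigr)\\
&=\varepsilon\sqrt\theta\,(1.1-0.5\,\theta)\le0.63\,\varepsilon,
\end{align*}
because $\sqrt\theta\,(1.1-0.5\,\theta)$ is largest at $\theta=11/15$.
\end{IEEEproof}

\subsection{Fields with at Least Four Elements}\label{sec:counter}

\begin{theorem}\label{thm:counter}
For every prime power $q\ge4$, some systematic generator matrix over $\F_q$ with $(s_1,s_2)=(1,2)$ violates~\eqref{eq:product}.
\end{theorem}

\begin{IEEEproof}
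In the projective plane over $\F_q$, take the point $F_1$ with multiplicity $3(q+1)^2$, each point of the line $F_2$ with multiplicity $10$, and each of the other $q^2-1$ points with multiplicity $5$. The columns can be chosen to include $e_1,e_2,e_3$. The three kinds of points have masses $3/8$, $2v$, and $v$, where $v=5/(8(q+1)^2)$.

The expected time spent at a line $L$ is $\varphi(\mu(L))-\sum_{P\in L}\varphi(\mu(P))$. Each of the $q^2-1$ lines containing neither file has one point of mass $2v$ and $q$ points of mass $v$. Hence
\begin{align*}
O&=(q^2-1)\bigl[\varphi((q+2)v)-\varphi(2v)-q\varphi(v)\bigr],\\
E_1-1&=\varphi(r)+(q^2-1)\varphi(v)+O,\\
E_2-2&=\frac65+\frac8{5q}+O,
\end{align*}
where $r=2(q+1)v$. The last formula is~\eqref{eq:one} with $\beta_0=5/8$ and $\beta_1=\beta_0\,q/(q+1)$.

For $q=4$, we have $O=15(\frac3{17}-\frac1{19}-\frac4{39})<0.32$, so
\[
(E_1-1)(E_2-2)<1.038\cdot1.92<2.
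\]
For $q=5$, we have $O=24(\frac{35}{253}-\frac5{139}-\frac{25}{283})<0.337$, and the product is less than $1.025\cdot1.857<2$.

For $q\ge7$, put $x=1/(q+1)$. Summing over the first two distinct points drawn gives
\begin{align*}
O&\le\frac{(q^2-1)q(q+3)v^2}{(1-2v)(1-(q+2)v)}\\
&=\frac{25}{64}\cdot\frac{(1-4x^2)(1-x)}{(1-2v)(1-(q+2)v)}\le\frac{25}{64},
\end{align*}
since $2v\le4x^2$ and $(q+2)v\le x$. Also $r\le5/32$ and $v\le5/512$. Therefore,
\[
E_1-1=\tfrac58+r\varphi(r)+(\tfrac58-r)\varphi(v)+O<1.06
\]
and $E_2-2<1.82$. The product is again less than $2$.
\end{IEEEproof}

For $q=4$, all multiplicities are divisible by $5$, which gives a counterexample of length $40$. Theorems~\ref{thm:two}, \ref{thm:one}, and~\ref{thm:counter}, with the symmetry between the files, prove our main result.

\begin{theorem}\label{thm:main}
Conjecture~\ref{conj} holds over $\F_q$ if and only if $q\in\{2,3\}$.
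\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We considered two files, not both of dimension one, under linear encoding and uniform noiseless sampling. The bound
\[
\frac{s_1}{E_1}+\frac{s_2}{E_2}\le1
\]
holds for all such codes over $\F_2$ and $\F_3$, and it has counterexamples over every larger finite field. When the length and the field are unrestricted, the exact tradeoff is the convex region of Theorem~\ref{thm:region}. Several questions remain open:
\begin{itemize}
\item For each fixed $q\ge4$, find all dimensions for which the bound fails. In particular, is $\{s_1,s_2\}=\{1,2\}$ the only exception to Conjecture~\ref{conj} over $\F_4$?
\item Determine the achievable region over a fixed field or at a fixed rate. The codes in Theorem~\ref{thm:region} have growing alphabets and vanishing rates.
\item Find a counterpart of Lemma~\ref{lem:decomp} that separates the gains of three or more files. A proper subspace can then contain several files at once.
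\end{itemize}

\end{document}
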